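# Quadratic Constraints on Vector Signals: Sharp Sublinear Rates and Worst-Case Trajectories of Bounded Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time linear system with $n$ states and $m$ inputs whose signals take values in $\mathbb R^d$ and satisfy finitely many pointwise quadratic constraints. The spectral radius of Van Scoy and Lessard measures exponential rates, so it gives no speed of convergence when it equals one. We determine this speed for every well-posed, uniformly bounded system with $d\ge n+m$. The worst-case squared output after $N$ steps either decays exponentially or has exact order $N^{-\beta}$ for a *rational* $\beta\ge0$. In the second case it agrees, up to constant factors, with a semidefinite program of size independent of $N$, maximized over $O(n^2\log n)$ time scales. A solution of this program yields a trajectory that attains the rate, and $\beta$ is computable when the data are algebraic. For the best iterate, one time scale suffices. Every rational exponent occurs, and irrational exponents can occur without boundedness.

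## 1 Introduction

Let $A$ be a matrix with bounded powers, and observe the system $x_{k+1}=Ax_k$ through the output $Cx_k$. There are only two possibilities.

- If $C$ annihilates every eigenvector whose eigenvalue has unit modulus, then $\|CA^N\|$ decays exponentially.
- Otherwise, $\|CA^N\|$ stays bounded away from zero.

A third possibility appears when the system has inputs subject to quadratic constraints. For example, gradient descent on smooth convex functions has no uniform rate for the distance to a minimizer, yet its worst-case function value decays like $1/N$. The generalized spectral radius of Van Scoy and Lessard [1] equals one in such cases. It does not distinguish $1/N$ from $1/\log N$, or from no convergence at all.

This paper determines which rates are possible on this boundary, how to compute them, and which trajectories attain them.

**Main contributions.** We consider well-posed, uniformly bounded systems with finitely many pointwise quadratic constraints and signals of dimension $d\ge n+m$.

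- The worst-case last iterate either converges exponentially or has exact order $N^{-\beta}$ with $\beta$ rational. In the second case, its order is given by an optimization problem of size independent of $N$ (Theorem 1), and $\beta$ is computable for algebraic data (Corollary 2).
- The same holds for the best iterate, with a single semidefinite program. If every state has an admissible input, its dual is the linear matrix inequality (LMI) of [1] at $\rho^2=1-1/N$, with an output term added (Corollary 1).
- We construct trajectories that attain the polynomial rates up to constants (Theorem 2), and we find all possible pairs of best-iterate and last-iterate exponents (Proposition 1).

For a first-order method with fixed parameters and a bounded model, the theorem gives the best rate implied by the interpolation inequalities within any fixed window of iterations (Appendix B). Constraints between arbitrarily distant iterations are not covered.

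**Literature review.** Integral quadratic constraints (IQCs) [2] were applied to optimization algorithms in [3]. The question of their exactness was studied in [1], whose passage between Gram matrices and trajectories is our starting point. Vector-valued worst cases also show that the Zames–Falb stability test is exact after lifting [4], and they give the exact linear rate of Nesterov's method [5]. These results concern stability and exponential rates.

Performance estimation [6, 7] computes the worst case for a given $N$ by a semidefinite program that grows with $N$. The authors of [7] point out that the small LMIs of [3] do not recover exact sublinear rates. Later work obtains sublinear upper bounds from iteration-dependent LMIs and potentials [8, 9], or from the behavior of a block of steps at small error [10]. Upadhyaya et al. [11] characterize when a Lyapunov inequality of a prescribed form exists. As far as we know, no earlier result shows that the worst case of a general bounded system of this kind has a polynomial order, or determines that order.

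For a single linear operator on a Hilbert space, polynomial decay is characterized by resolvent growth [12, 13], and Theorem 1 is similar in spirit. We use three ideas from elsewhere: monotone convex processes [14], the semialgebraic dependence of a discounted problem on its discount factor [15], and Auerbach's bases of maximal determinant, also known as barycentric spanners [16]. The main new step is to compress a trajectory of any length into a bounded number of time scales.

**Notation.** $\|\cdot\|$ is the Frobenius norm, and $\succeq$ is the semidefinite order on the symmetric matrices $\mathbb S^n$. We write $a(N)\lesssim b(N)$ if $a(N)\le c\,b(N)$ for some constant $c$ and all large $N$. We write $a\asymp b$ if this holds in both directions. Constants may depend on the system.

## 2 Problem setup

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and let $M_i\in\mathbb S^{n+m}$ for $i$ in a finite set $\mathcal I$. A pair $z=\left[\begin{smallmatrix}x\\u\end{smallmatrix}\right]$ with $x\in\mathbb R^{n\times d}$ and $u\in\mathbb R^{m\times d}$ is *admissible* if
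$$\operatorname{tr}(z^{\mathsf T}M_iz)\ge0\quad\text{for all }i\in\mathcal I.\tag{1}$$
A *trajectory* is an infinite sequence of admissible pairs $z_k$ with
$$x_{k+1}=Ax_k+Bu_k,\qquad k\ge0.\tag{2}$$
Unless stated otherwise, we assume the following.

- **(A1) Dimension.** $d\ge n+m$.
- **(A2) Well-posedness.** Every admissible pair is the first term of a trajectory.
- **(A3) Boundedness.** There is $\gamma\ge1$ such that $\|z_k\|\le\gamma\|x_0\|$ for all trajectories and all $k$.

For instance, (A3) holds if $B$ has full column rank and the LMI of [1] is feasible at $\rho=1$ with $P\succ0$, since $\operatorname{tr}(x_k^{\mathsf T}Px_k)$ is then nonincreasing.

**Definition (Worst-case rates).** Given an output matrix $C$, let
$$W(N):=\sup\|Cx_N\|^2,\qquad W_{\rm best}(N):=\sup\,\min_{0\le k\le N}\|Cx_k\|^2,$$
where the suprema are over trajectories with $\|x_0\|\le1$.

An output that depends on the input can be stored as an additional state.

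We work with Gram matrices. Define
$$\mathcal Q:=\{Q\succeq0:\operatorname{tr}(M_iQ)\ge0\text{ for all }i\},$$
$$g(Q):=[I\ \ 0]\,Q\,[I\ \ 0]^{\mathsf T},\qquad h(Q):=[A\ \ B]\,Q\,[A\ \ B]^{\mathsf T},$$
and let $\mathcal K:=g(\mathcal Q)$. By (A1), $\mathcal Q$ consists of the matrices $zz^{\mathsf T}$ with $z$ admissible. Hence (A2) gives $h(\mathcal Q)\subseteq\mathcal K$. With (A3) we also get $\operatorname{tr}Q\le\gamma^2\operatorname{tr}g(Q)$ on $\mathcal Q$, so $\mathcal K$ is a closed convex cone.

Let $\mathcal V$ be the span of $\mathcal K$ and $D$ its dimension. We exclude the trivial case $D=0$. On $\mathcal V$, write $G\le H$ when $H-G\in\mathcal K$. Since $\mathcal K$ consists of positive semidefinite matrices, both the trace and the output functional
$$\omega(G):=\operatorname{tr}(CGC^{\mathsf T})$$
are monotone for this order. Let $\mathcal B:=\{G\in\mathcal K:\operatorname{tr}G\le1\}$, and fix $E$ of unit trace in the relative interior of $\mathcal K$.

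For $G,H\in\mathcal V$, write
$$G\to H\quad\text{if some }Q\in\mathcal Q\text{ has }g(Q)=G\text{ and }H\le h(Q).$$
This is a semidefinite feasibility condition, and the bound on $\operatorname{tr}Q$ shows that the relation is closed. We use two rules throughout.

- Relations can be added and multiplied by nonnegative scalars.
- If $G\to H$, $G\le G'$ and $H'\le H$, then $G'\to H'$.

The second rule follows from the first, because $h(\mathcal Q)\subseteq\mathcal K$ gives $(G'-G)\to0$.

The next definitions contain a perturbation $\delta\in[0,1]$. It is needed in the proofs, while the rates themselves involve only $\delta=0$.

**Definition (Paths).** A *$\delta$-path* of length $k$ is a sequence $G_0,\dots,G_k\in\mathcal B$ with $G_j\to G_{j+1}-\delta E$ for $j<k$. The set of its possible endpoints is $\mathcal R(k,\delta)$.

The set $\mathcal R(k,\delta)$ is compact and convex and contains $\delta E$. If it contains $G$, then it contains every $G'$ with $0\le G'\le G$. It decreases with $k$ and increases with $\delta$. In particular, a $\delta$-path that starts in $\mathcal R(k,\delta)$ stays there.

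**Lemma 1.** If a trajectory has $\|x_0\|\le1$, then the matrices $\gamma^{-2}x_kx_k^{\mathsf T}$ form a $0$-path. Conversely, for every $0$-path $G_0,\dots,G_N$ there is a trajectory with $\|x_0\|\le1$ and $G_k\le x_kx_k^{\mathsf T}$ for $k\le N$.

**Proof.** The first claim is immediate from (A3). For the second, put $G_k=0$ for $k>N$ and factor $G_0=x_0x_0^{\mathsf T}$. If $G_k\le x_kx_k^{\mathsf T}$, then $x_kx_k^{\mathsf T}\to G_{k+1}$ through some $Q\in\mathcal Q$. Write $Q=ZZ^{\mathsf T}$, where $Z$ has $d$ columns and upper block $X$. Since $XX^{\mathsf T}=x_kx_k^{\mathsf T}$, there is an orthogonal matrix $O$ with $x_k=XO$ (see [17] and [1, Lemma 4]). Take $z_k=ZO$. Then $x_{k+1}x_{k+1}^{\mathsf T}=h(Q)\ge G_{k+1}$. ∎

We now introduce the two quantities that take the place of the spectral radius. The first is the largest output of a Gram matrix that loses at most a fraction $\varepsilon\in(0,1]$ per step:
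$$s(\varepsilon,\delta):=\max\{\omega(H):H\in\mathcal B,\ \ H\to(1-\varepsilon)H-\delta E\}.\tag{3}$$

The second uses several time scales. Put $\nu:=n(n+1)/2$, so that $D\le\nu$, and let
$$J:=1+\max\{j\in\mathbb N:2^j\le(16\nu(j+1)+1)^\nu\}=O(n^2\log n).$$

**Definition (Chains).** For real $N\ge2$, an *$(N,\delta)$-chain* consists of rates $1/N=\varepsilon_0\le\dots\le\varepsilon_J=1$ and matrices $F,H_0,\dots,H_J\in\mathcal B$ such that
$$H_j\to(1-\varepsilon_j)H_j+\varepsilon_jF-\delta E\qquad(0\le j\le J),\tag{4a}$$
$$2H_j\le6H_{j-1}+F\qquad(1\le j\le J),\tag{4b}$$
$$\varepsilon_{j-1}H_j\le2\varepsilon_jH_{j-1}\qquad(1\le j\le J).\tag{4c}$$
We call $F$ the *target* and let $\sigma(N,\delta)$ be the largest possible value of $\omega(F)$.

Condition (4a) says that $H_j$ lasts about $1/\varepsilon_j$ steps while producing $F$ at rate $\varepsilon_j$. By (4b), this production and a supply of $H_{j-1}$ are enough to make $H_j$ grow. By (4c), $H_{j-1}$ contains a seed from which this growth can start.

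We abbreviate $s(\varepsilon):=s(\varepsilon,0)$ and $\sigma(N):=\sigma(N,0)$. For fixed rates, both problems are semidefinite programs of size independent of $N$.

## 3 Convergence rates

**Theorem 1 (Sharp rates).** Suppose (A1)–(A3) hold.

**(a)** If $s(\varepsilon)=0$ for some $\varepsilon\in(0,1)$, then $W_{\rm best}(N)\le W(N)\lesssim r^N$ for some $r<1$.

**(b)** Otherwise, there are rational numbers $\alpha,\beta$ with $\max\{0,\alpha-1\}\le\beta\le\alpha$ such that
$$W(N)\asymp\sigma(N)\asymp N^{-\beta},\qquad W_{\rm best}(N)\asymp s(1/N)\asymp N^{-\alpha}.$$

**Remark.** The data may be arbitrary real numbers. The theorem excludes worst-case rates such as $1/\log N$, $(\log N)/N$, $N^{-\sqrt2}$ and $e^{-\sqrt N}$. It also improves upper bounds automatically. A bound $W(N)\lesssim N^{-b}(\log N)^c$ implies $W(N)\lesssim N^{-b}$, and convergence of $W(N)$ to zero implies convergence at a polynomial rate or faster.

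The worst-case trajectories are constructed in Section 4, and the proof is completed in Appendix A. We first give two consequences.

**Corollary 1 (One LMI for the best iterate).** Suppose in addition that every state has an admissible input. Then $s(\varepsilon)$ is the infimum of all $t\ge0$ for which some $P\succeq0$ and $\lambda_i\ge0$ satisfy
$$\begin{bmatrix}A^{\mathsf T}PA-(1-\varepsilon)P+C^{\mathsf T}C-tI&A^{\mathsf T}PB\\B^{\mathsf T}PA&B^{\mathsf T}PB\end{bmatrix}+\sum_{i\in\mathcal I}\lambda_iM_i\preceq0.\tag{5}$$
In case (b), this infimum at $\varepsilon=1/N$ has the same order as $W_{\rm best}(N)$.

**Proof.** Here $\mathcal K$ is the semidefinite cone, and (5) is the Lagrange dual of (3) with $\delta=0$. It suffices to show that (5) is strictly feasible. Let $M_i^{uu}$ be the input block of $M_i$. No nonzero $Y\succeq0$ has $\operatorname{tr}(M_i^{uu}Y)\ge0$ for all $i$, because $\operatorname{tr}Q\le\gamma^2\operatorname{tr}g(Q)$ on $\mathcal Q$. By separation, $\sum_i\lambda_iM_i^{uu}\prec0$ for some $\lambda_i>0$. Now take $P\succ0$ small and then $t$ large. ∎

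**Corollary 2 (Computing the exponents).** There is an algorithm which, given real algebraic data satisfying (A1)–(A3), decides which case of Theorem 1 holds and returns $\alpha$ and $\beta$ in case (b). For fixed $n$, $m$ and $|\mathcal I|$, only finitely many exponents occur, even for real data.

**Proof.** The graphs of $s$ and $\sigma$ are defined by first-order formulas over the reals, with the entries of $A$, $B$, $C^{\mathsf T}C$ and $M_i$ as parameters. Tarski's decision procedure [18] therefore decides the case. In case (b), enumerate the fractions $p/q\ge0$ and test whether some $c>0$ satisfies $c\le N^p\sigma(N)^q\le1/c$ for all large $N$. The search stops at $\beta$.

By quantifier elimination, the graph of $\sigma$ lies in the zero set of a nonzero polynomial whose degree is bounded in terms of $n$, $m$ and $|\mathcal I|$. Two of its monomials $N^i\sigma^j$ must have the same order of growth. Thus $\beta=(i-i')/(j-j')$ belongs to a finite set. Both arguments also apply to $s(1/N)$ and $\alpha$. ∎

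## 4 Worst-case trajectories

The best iterate needs only one phase. If $H$ attains $s(1/N)$, then $G_k=(1-1/N)^kH$ is a $0$-path. Lemma 1 gives
$$W(N)\ge W_{\rm best}(N)\ge\tfrac14s(1/N),\qquad N\ge2.\tag{6}$$
For the last iterate, we follow this slow phase by at most $J$ faster ones.

**Theorem 2 (Worst-case trajectory).** Suppose (A1)–(A3) hold. Let $N\ge2$ be an integer, let $F$ be the target of an $(N,\delta)$-chain, and put $c_J:=200^{-J}/4$. Then $c_JF\in\mathcal R(N,\delta)$. In particular, if $\delta=0$, there is a trajectory with
$$\|x_0\|\le1,\qquad x_Nx_N^{\mathsf T}\succeq c_JF.$$

**Proof.** Write $\mathcal R=\mathcal R(N,\delta)$ and $\tau=1/200$. By (4a), $(1-1/N)^kH_0$ is a $\delta$-path, so $H_0/4\in\mathcal R$. We claim that for $0<c\le1$,
$$cH_{j-1}\in\mathcal R\quad\text{implies}\quad\tau cH_j\in\mathcal R.$$

Abbreviate $S=H_{j-1}$, $H=H_j$, $\eta=\varepsilon_{j-1}$ and $\varepsilon=\varepsilon_j$. If $\varepsilon\le4\eta$, then (4c) gives $H\le8S$ and the claim follows. Suppose that $\varepsilon>4\eta$, so $\eta<1/4$. Conditions (4a) and (4b) give
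$$S\to(1-\eta)S-\delta E,\qquad H\to(1+\varepsilon)H-6\varepsilon S-\delta E.\tag{7}$$

Let $T$ be the least integer with $(1+\varepsilon)^T\ge\varepsilon/\eta$. Since $\log(1+\varepsilon)\ge\varepsilon/2$,
$$\eta T\le\eta+2\,\frac\eta\varepsilon\log\frac\varepsilon\eta\le\frac14+\frac2e<1.$$
Consequently $(1-\eta)^T\ge e^{-2\eta T}>1/8$. Define
$$t_k=\tau\frac\eta\varepsilon(1+\varepsilon)^k,\qquad a_0=\frac12,\qquad a_{k+1}=(1-\eta)a_k-6\varepsilon t_k.$$
Then $\tau\le t_T\le2\tau$ and $\sum_{k<T}\varepsilon t_k=t_T-t_0$. For $k\le T$ it follows that
$$0<\tfrac1{16}-12\tau\le a_k\le\tfrac12,\qquad a_k+t_k\le1.$$

By (7), the matrices $G_k=a_kS+t_kH$ form a $\delta$-path. Condition (4c) gives $G_0\le(\frac12+2\tau)S\le S$, and $G_T\ge\tau H$. The $\delta$-path $cG_k$ thus starts in $\mathcal R$ and ends above $\tau cH$, which proves the claim.

By induction, $c_JH_J\in\mathcal R$. Since $\varepsilon_J=1$, condition (4a) reads $H_J\to F-\delta E$, and one more step gives $c_JF\in\mathcal R$. The last assertion follows from Lemma 1. ∎

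### 4.1 Comments on sharpness

We describe examples by *scalar models*. Their variables are nonnegative numbers subject to homogeneous linear constraints and constraints of the form $a^2\le bc$.

Every such model can be written as (1)–(2). Represent each variable by the squared norm of a row, and let the rows of the next state be inputs. To impose $a^2\le bc$, add input rows $p,q$ with $\|p\|^2=b$, $\|q\|^2=c$ and $pq^{\mathsf T}=a$. An equality is a pair of opposite constraints.

Rational powers are also available. For $0\le w\le y$ and positive integers $p,q$, the inequality $v\ge w(w/y)^{p/q}$ holds exactly when there are $c_0,\dots,c_{p+q}\in[0,y]$ with
$$c_0=y,\qquad c_q=w,\qquad c_{p+q}\le v,\qquad c_j^2\le c_{j-1}c_{j+1}\quad(0<j<p+q).$$
This follows from log-convexity. We read $w(w/y)^{p/q}$ as zero when $w=0$.

Let $y$ be a constant state. For rational $b>0$, a *cell of exponent $b$* is a state $w_k\in[0,y]$ with
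$$w_{k+1}\le w_k-\tfrac12w_k(w_k/y)^{1/b}.$$
For $y\le1$, the quantity $w_k^{-1/b}$ increases by at least $1/(2b)$ per step, so $w_k\lesssim k^{-b}$. If equality holds throughout and $w_0=y>0$, its increments are also bounded above, so $w_k\asymp k^{-b}$. A cell of exponent zero requires only $w_{k+1}\le w_k$.

**Proposition 1.** Every rational pair with $\max\{0,\alpha-1\}\le\beta\le\alpha$ occurs in Theorem 1(b).

**Proof.** Take cells $w$ and $\tilde w$ of exponents $\beta$ and $\alpha$, and a state $o$ with $o_{k+1}\le w_k-w_{k+1}$. This model is well posed and bounded. Let the squared output be $\tilde w+o$.

The bounds on the cells give $W(N)\lesssim N^{-\beta}$, and emptying $w$ in the last step attains this order. Moreover, $\sum_{N/2<k\le N}o_k\lesssim N^{-\beta}$. Some $k$ in this range therefore has $o_k\lesssim N^{-\beta-1}\le N^{-\alpha}$. Thus $W_{\rm best}(N)\lesssim N^{-\alpha}$, and $\tilde w$ attains this order. ∎

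**Example.** Intermediate time scales do arise. Take a cell $w$ of exponent one, a cell $r$ of exponent zero, and a squared output $o_k\in[0,y]$ with
$$o_{k+1}\le o_k-\frac{o_k^2}{2y}+\sqrt{(r_k-r_{k+1})\,w_k}.$$
The map $o\mapsto o-o^2/2$ is nondecreasing and $1$-Lipschitz on $[0,1]$, and its $\ell$-th iterate is at most $2/\ell$. By Cauchy–Schwarz, $o_N\lesssim1/\ell+\sqrt{\ell/N}$ for $\ell\le N/2$. Hence $W(N)\lesssim N^{-1/3}$.

Conversely, spend $r$ evenly over the last $\ell=\lceil N^{1/3}\rceil$ steps. The square root then has order $\ell^{-2}$, so $o$ can grow by a small multiple of $\ell^{-2}$ in each of these steps. Thus $W(N)\asymp N^{-1/3}$. Spending $r$ in the last step, or evenly over all $N$ steps, gives only order $N^{-1/2}$.

**Proposition 2.** For each real $c\in(0,2/3]$, there is a system satisfying (A1) and (A2) with $W(N)=W_{\rm best}(N)\asymp N^{-2c/(1+c)}$. Hence (A3) cannot be omitted from Theorem 1.

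**Proof.** Use states $0\le w_k\le y_k$, squared output $w_k$, and
$$y_k\le y_{k+1}\le y_k+\sqrt{y_kw_k},\qquad w_{k+1}\le w_k-c\,w_k\sqrt{w_k/y_k}.$$
The output is nonincreasing, so $W=W_{\rm best}$. Both upper bounds are nondecreasing in $(y_k,w_k)$ on the domain. Every normalized run is therefore dominated by the run from $(1,1)$ that attains them, and half of this run is itself normalized.

Along this run, $v_k=\sqrt{y_k/w_k}$ satisfies
$$v_{k+1}=v_k\sqrt{\frac{1+1/v_k}{1-c/v_k}}=v_k+\frac{1+c}2+O(1/v_k).$$
The increments are bounded below, since $v_{k+1}^2\ge v_k^2+v_k$ and $v_k\ge1$. It follows that $v_k=(1+c)k/2+O(\log k)$. Therefore $w_N=\prod_{k<N}(1-c/v_k)\asymp N^{-2c/(1+c)}$. ∎

### 4.2 Other types of IQCs

Soft IQCs in the sense of [1], imposed on vector signals, reduce to pointwise constraints. The condition
$$\sum_{j<k}\operatorname{tr}(z_j^{\mathsf T}M_iz_j)\ge-b_i\quad\text{for all }k\ge0$$
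holds exactly when there are rows $r^i_k$ with
$$\|r^i_0\|^2=b_i,\qquad\|r^i_{k+1}\|^2=\|r^i_k\|^2+\operatorname{tr}(z_k^{\mathsf T}M_iz_k).$$
Append $r^i_k$ to the state and $r^i_{k+1}$ to the input. If the enlarged system satisfies (A1)–(A3), then Theorem 1 applies with the normalization $\|x_0\|^2+\sum_ib_i\le1$.

Here (A2) holds if every state has an input that makes all the forms nonnegative. Assumption (A3) holds if $B$ has full column rank and the LMI of [1] is feasible at $\rho=1$ with $P\succ0$ and all $\lambda_i>0$. Indeed, $\operatorname{tr}(x_k^{\mathsf T}Px_k)+\sum_i\lambda_i\|r_k^i\|^2$ is then nonincreasing.

## 5 Conclusion

For well-posed, bounded systems with finitely many quadratic constraints on signals of dimension $d\ge n+m$, the worst-case output decays exponentially or has the order of a rational power of $N$. One time scale determines the best iterate, and a bounded number determine the last iterate. The constants in our bounds can be large, and the algorithm for the exponents is not claimed to be efficient. Two questions remain open here: whether the exponents can be computed efficiently, and whether the classification survives when constraints couple all pairs of iterations.

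## Appendix A — Proofs

We use the following standard facts [18]. Sets and functions defined from semialgebraic data by first-order formulas are semialgebraic. A bounded nonnegative semialgebraic function on $[2,\infty)$ is either eventually zero or asymptotic to $cN^{-b}$, with $c>0$ and rational $b\ge0$.

**Lemma 2 (Removing the perturbation).** Let $f(N,\delta)$ be $\sigma(N,\delta)$ or $s(1/N,\delta)$. For every integer $p\ge1$ there is an integer $L\ge1$ such that, for all large real $N$,
$$f(N,N^{-L})\le f(N,0)+N^{-p}.$$

**Proof.** The function $f$ is nondecreasing in $\delta$. It is continuous at $\delta=0$, because the variables range over a compact set and the constraints are closed. Hence
$$\delta_*(N):=\sup\{\delta\in[0,1]:f(N,\delta)\le f(N,0)+N^{-p}\}$$
is positive. It is also semialgebraic, so it eventually exceeds $N^{-L}$ for some $L$. ∎

Fix a basis of $\mathcal V$. For a compact set $\mathcal S\subseteq\mathcal K$, let
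$$\Delta(\mathcal S):=\max\{|\det(V_1,\dots,V_D)|:V_i\in\mathcal S\}.$$

**Lemma 3 (Comparison of sets).** Let $\mathcal S\subseteq\mathcal T\subseteq\mathcal K$ be compact with $0<\Delta(\mathcal T)\le t\,\Delta(\mathcal S)$. If $V_1,\dots,V_D$ attain $\Delta(\mathcal S)$, then every $G\in\mathcal T$ satisfies $G\le t(V_1+\dots+V_D)$.

**Proof.** By Cramer's rule, $G=\sum_ia_iV_i$ with $|a_i|\le t$. Each $V_i$ lies in $\mathcal K$. ∎

Next we average a path backward from its endpoint. For a $\delta$-path $G_0,\dots,G_\ell$ and $\varepsilon\in(0,1]$, put
$$\bar G(\varepsilon):=\varepsilon\sum_{i=0}^{\ell-1}(1-\varepsilon)^iG_{\ell-1-i}\in\mathcal B.$$
The weights sum to at most one. Adding the relations of the path with these weights gives
$$\bar G(\varepsilon)\to(1-\varepsilon)\bar G(\varepsilon)+\varepsilon\bigl(G_\ell-(1-\varepsilon)^\ell G_0\bigr)-\delta E.\tag{8}$$
A termwise comparison gives
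$$\bar G(\varepsilon')\le(\varepsilon'/\varepsilon)\,\bar G(\varepsilon)\qquad\text{for }\varepsilon\le\varepsilon'.\tag{9}$$

Let $\mathcal C(N,\delta)$ be the set of $G\in\mathcal K$ such that $G\le F$ for the target $F$ of some $(N,\delta)$-chain. These sets form a semialgebraic family of compact subsets of $\mathcal B$, increasing in $\delta$. The chain with $H_j=0$ and $F=\delta E$ shows that $\mathcal C(N,\delta)$ contains $\{G:0\le G\le\delta E\}$.

The next lemma is a converse to Theorem 2 on any interval of time during which the reachable set shrinks little.

**Lemma 4 (Compression).** Let $b=\log(4D)$, $\delta>0$ and $\ell\ge2b$. If $\Delta(\mathcal R(k,\delta))\le2\Delta(\mathcal R(k+\ell,\delta))$, then
$$\mathcal R(k+\ell,\delta)\subseteq2D(J+1)\,\mathcal C(\ell/b,\delta).$$

**Proof.** *Choice of the target.* Let $U$ be the mean of $D$ matrices attaining $\Delta(\mathcal R(k+\ell,\delta))$, and put $F=U/2$. By convexity, $U\in\mathcal R(k+\ell,\delta)$. Lemma 3 gives
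$$G\le4DF\ \text{ on }\mathcal R(k,\delta),\qquad G\le2DF\ \text{ on }\mathcal R(k+\ell,\delta).\tag{10}$$
In particular $\delta E\le4DF$, so $F$ lies in the relative interior of $\mathcal K$.

Take a $\delta$-path of length $k+\ell$ ending at $U$, and relabel its last $\ell+1$ terms as $G_0,\dots,G_\ell$. They all belong to $\mathcal R(k,\delta)$, so $\bar G(\varepsilon)\le4DF$. For $\varepsilon\ge b/\ell$ we have $(1-\varepsilon)^\ell\le1/(4D)$, and thus $(1-\varepsilon)^\ell G_0\le F$. Since $G_\ell=2F$, relation (8) yields
$$\bar G(\varepsilon)\to(1-\varepsilon)\bar G(\varepsilon)+\varepsilon F-\delta E,\qquad b/\ell\le\varepsilon\le1.\tag{11}$$

*Choice of the rates.* Let $\eta_i=\min\{2^ib/\ell,1\}$ for $0\le i\le p$, where $p$ is the first index with $\eta_p=1$. Set $\varepsilon_0=\eta_0$ and $H_0=\bar G(\eta_0)$, and scan $i=1,\dots,p$. If $H_{j-1}$ is the last matrix defined so far, accept $i$ when
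$$\bar G(\eta_i)\not\le H_{j-1}+F/4\tag{12}$$
or when $i=p$. On acceptance, set $\varepsilon_j=\eta_i$ and $H_j=H_{j-1}+\bar G(\eta_i)$.

Suppose $i$ is accepted and defines $H_j$. Then $\bar G(\eta_{i-1})\le H_{j-1}+F/4$, since $\bar G(\eta_{i-1})$ is either a summand of $H_{j-1}$ or was rejected. By (9), $\bar G(\eta_i)\le2H_{j-1}+F/2$, which is (4b). Again by (9),
$$H_j\le H_{j-1}+\frac{\varepsilon_j}{\varepsilon_{j-1}}\bar G(\varepsilon_{j-1})\le2\frac{\varepsilon_j}{\varepsilon_{j-1}}H_{j-1},$$
which is (4c). Adding (11) at $\varepsilon_0,\dots,\varepsilon_j$ gives
$$H_j\to(1-\varepsilon_j)H_j+\varepsilon_jF-(j+1)\delta E.\tag{13}$$

*The number of rates.* Consider the symmetric convex bodies
$$\Omega_j:=\{X\in\mathcal V:-H_j-F/4\le X\le H_j+F/4\}.$$
Suppose $H_j$ was defined because of (12), and put $X=\bar G(\varepsilon_j)$. Then $X\notin\Omega_{j-1}$. By symmetry and convexity, every chord of $\Omega_{j-1}$ parallel to $X$ is shorter than the segment from $-X$ to $X$. The body $\Omega_j$ contains the Minkowski sum of $\Omega_{j-1}$ and this segment. Fubini's theorem therefore gives $\operatorname{vol}\Omega_j\ge2\operatorname{vol}\Omega_{j-1}$.

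On the other hand, $H_j\le4D(j+1)F$, so $\Omega_j\subseteq(16D(j+1)+1)\,\Omega_0$. Every acceptance except possibly the last is due to (12). For every $j$ before the last one, we thus have
$$2^j\le(16D(j+1)+1)^D.$$
By the definition of $J$, the last index is at most $J$.

Repeat the last rate and matrix until the index is $J$, which preserves (4b), (4c) and (13). Divide $F$ and all $H_j$ by $J+1$. The resulting matrices lie in $\mathcal B$, and (13) becomes (4a). We obtain an $(\ell/b,\delta)$-chain with target $F/(J+1)$, and (10) finishes the proof. ∎

A direct pigeonhole argument would now apply Lemma 4 with $\ell$ of order $N/\log N$. The following induction removes the logarithm.

**Lemma 5 (Size of the reachable set).** Fix an integer $L\ge1$. There is $a\ge0$ such that
$$\Delta(\mathcal R(N,N^{-L}))\asymp\Delta(\mathcal C(N,N^{-L}))\asymp N^{-a}.$$

**Proof.** Denote the two determinants by $\psi(N)$ and $\phi(N)$, in this order. The function $\phi$ is semialgebraic and bounded, and it is bounded away from zero on bounded intervals. Hence $N^a\phi(N)$ lies between two positive constants on all of $[2,\infty)$, for some $a\ge0$. Theorem 2 gives $\psi(N)\ge c_J^D\phi(N)$. Thus
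$$y_i:=2^{ia}\psi(2^i)\ge c_0>0\qquad(i\ge1).$$
Since $\psi$ is nonincreasing, it remains to bound $y_i$ from above.

Let $N=2^{i+1}$ and $\delta=N^{-L}$. The function $f(k)=\Delta(\mathcal R(k,\delta))$ is nonincreasing, and
$$\frac{f(N/2)}{f(N)}\le\frac{\psi(N/2)}{\psi(N)}\le\frac{2^ay_i}{c_0}\le2^q,\qquad q:=1+\lceil\log_2(2^ay_i/c_0)\rceil.$$
Put $\ell=\lfloor N/(2q)\rfloor$, and let $b$ be as in Lemma 4.

Suppose that $\ell\ge2b$. The interval $[N/2,N]$ contains $q$ consecutive intervals of length $\ell$, and one of them has $f(k)\le2f(k+\ell)$. Since $\ell/b\le N$, Lemma 4 gives
$$\mathcal R(N,\delta)\subseteq\mathcal R(k+\ell,\delta)\subseteq2D(J+1)\,\mathcal C\bigl(\ell/b,(\ell/b)^{-L}\bigr).$$
As $\ell\ge N/(4q)$, it follows that $\psi(N)\le c_1(q/N)^a$ with $c_1$ independent of $i$.

If instead $\ell<2b$, then $N/q$ is bounded. The same estimate then holds after increasing $c_1$, because $\psi\le\Delta(\mathcal B)$. In both cases,
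$$y_{i+1}\le c_1q^a\le c_2\bigl(1+\log(y_i/c_0)\bigr)^a\le\tfrac12y_i+c_3,$$
with constants independent of $i$. Hence $y_i$ is bounded. ∎

**Proof of Theorem 1.**

**(a)** Suppose $s(\varepsilon)=0$ with $\varepsilon\in(0,1)$. The semialgebraic function $\delta\mapsto s(\varepsilon,\delta)$ tends to zero with $\delta$ by compactness. Thus $s(\varepsilon,\delta)\le c\,\delta^\theta$ for small $\delta$ and some $\theta>0$. Choose $\kappa$ such that $G\le\kappa E$ on $\mathcal B$.

Given a $0$-path $G_0,\dots,G_N$, append $G_{N+1}=0$ and apply (8) with $\ell=N+1$. For large $N$,
$$\varepsilon\,\omega(G_N)\le\omega(\bar G(\varepsilon))\le s\bigl(\varepsilon,\kappa(1-\varepsilon)^{N+1}\bigr)\lesssim(1-\varepsilon)^{\theta N}.$$
Lemma 1 gives the same bound for $W(N)$.

**(b)** Now $s(1/N)$ is positive, bounded and semialgebraic, so $s(1/N)\asymp N^{-\alpha}$ with $\alpha\ge0$ rational. Fix an integer $p>\alpha$, and choose $L$ so that Lemma 2 holds for both functions. Write $\delta=N^{-L}$.

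*The last iterate.* Theorem 2 gives $c_J\,\mathcal C(N,\delta)\subseteq\mathcal R(N,\delta)$. By Lemma 5, these two sets have comparable determinants. Lemma 3 then bounds every element of $\mathcal R(N,\delta)$ by a fixed multiple of a sum of $D$ elements of $\mathcal C(N,\delta)$. Applying $\omega$ and using Lemmas 1 and 2, we get
$$W(N)\lesssim\sigma(N,\delta)\le\sigma(N)+N^{-p}.$$
By (6), $W(N)\gtrsim N^{-\alpha}$, so the last term can be absorbed. Theorem 2 also gives $W(N)\ge c_J\sigma(N)$. Hence $W(N)\asymp\sigma(N)$. Since $\sigma$ is bounded and semialgebraic, $\sigma(N)\asymp N^{-\beta}$ for a rational $\beta\in[0,\alpha]$.

*The best iterate.* Let $k=\lfloor N/2\rfloor$ and $\ell=N-k$. By Lemma 5,
$$\Delta(\mathcal R(k,\delta))\le\Delta(\mathcal R(k,k^{-L}))\lesssim\Delta(\mathcal R(N,\delta)).$$
Lemma 3 provides $U\in\mathcal R(N,\delta)$ and a constant $t\ge1$, independent of $N$, such that $G\le tU$ on $\mathcal R(k,\delta)$. Put $\mu=2\log(2t)>1$ and $\varepsilon=\mu/N$. For large $N$ we have $\varepsilon\le1/2$ and $(1-\varepsilon)^\ell\le1/(2t)$.

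Let $G_0,\dots,G_N$ be any $0$-path. Its termwise mean with a $\delta$-path of length $N$ ending at $U$ is a $\delta$-path $G'_0,\dots,G'_N$, and
$$(1-\varepsilon)^\ell G'_k\le U/2\le G'_N.$$
By (8), the average of $G'_k,\dots,G'_N$ with parameter $\varepsilon$ is therefore feasible in (3). Since $\delta\le(N/\mu)^{-L}$, Lemma 2 applied at $N/\mu$ gives
$$\frac\varepsilon2\sum_{i=0}^{\ell-1}(1-\varepsilon)^i\,\omega(G_{N-1-i})\le s(\mu/N,\delta)\lesssim N^{-\alpha}.\tag{14}$$

The weights on the left sum to at least $1/4$. By Lemma 1, $W_{\rm best}(N)\lesssim N^{-\alpha}$, and (6) gives the reverse bound. Finally, keeping only the term $i=0$ in (14) shows that $W(N-1)\lesssim N^{1-\alpha}$. Thus $\beta\ge\alpha-1$. ∎

## Appendix B — First-order methods

Consider a method
$$\xi_{k+1}=A_0\xi_k+B_0v_k,\qquad y_k=C_0\xi_k,\qquad v_k=\nabla f(y_k),$$
where $f$ is convex and $1$-smooth, and coordinates are chosen so that $f$ has minimum zero at the origin. By [7], finitely many triples $(y_i,v_i,f_i)$, including $(0,0,0)$, come from such a function if and only if
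$$f_i\ge f_j+\langle v_j,y_i-y_j\rangle+\tfrac12\|v_i-v_j\|^2\quad\text{for all }i,j.\tag{15}$$

Fix a window length $\ell\ge1$, and write $f_k=\|\varphi_k\|^2$ for an auxiliary row $\varphi_k$. Let the state consist of $\xi_k$ and the previous $\ell$ triples $(y,v,\varphi)$, and let the input be $(v_k,\varphi_k)$. Impose (15) on the stored triples, the current triple and $(0,0,0)$. The result has the form (1)–(2).

Assumption (A2) holds because we can interpolate an admissible window and run the method on the resulting function. The constraints give $\|v_k\|\le\|y_k\|$ and $f_k\le\|y_k\|^2/2$. Hence (A3) holds whenever they bound $\|\xi_k\|$ by a fixed multiple of the norm of the initial state, as they do for gradient descent with unit step.

In that case, and for $d$ large enough, Theorem 1 applies to the stored function values and squared gradient norms. Here $W(N)$ is the value of the performance estimation problem that keeps (15) only for the minimizer and for iterates at most $\ell$ steps apart, with an arbitrary initial state of norm at most one. It bounds the worst case over the function class from above, and Theorem 1(b) identifies the best polynomial rate that these inequalities imply.
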